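# Sharp Constants in the Error Bound for Distributed Tensor Decomposition from Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sketch-based *distributed tensor decomposition* (DTD), a server estimates an $r$-dimensional eigenspace by applying *principal component analysis* (PCA) to $n$ noisy Gaussian sketches. First-order theory predicts an excess error of $H/n$, where $H=\sum_{i\le r<j}\lambda_i\lambda_j/(\lambda_i-\lambda_j)$ and $\{\lambda_k\}$ is the spectrum of the sketch covariance. The bound of Chen, Larsson and Huang is at least $4r$ times larger, and it assumes equal principal singular values and a condition on the sample eigenvalues. We remove both assumptions and obtain explicit constants for every spectrum and dimension. For complex sketches, the expected excess error is at most $2H/(n-r)$ for all $n>r$, and at most $(1+9\sqrt{r/n})H/n$ for all $n\ge2r$. The constant $2$, the leading constant $1$ and the order $\sqrt{r/n}$ cannot be improved by any detector. For real sketches, the same bounds hold with $\lfloor n/2\rfloor$ in place of $n$, and the best leading constant lies between $1.24$ and $2$.

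## I. Introduction

Tucker decomposition summarizes a data tensor by the principal eigenspaces of its unfolding matrices. When the data are spread over wireless devices, computing these eigenspaces is expensive. Chen, Larsson and Huang [1] proposed FlyCom$^2$, in which devices stream Gaussian sketches, the channel sums them, and the server applies PCA to what it has received. Their main result, [1, Theorem 1], bounds the expected error by the optimal residual plus a term proportional to $1/n$. The coefficient of this term determines the air time needed to guarantee a given accuracy.

In statistics, the same quantity is the excess risk of PCA. Reiß and Wahl [2] showed that, for a fixed Gaussian model, $n$ times the excess risk converges in law to a variable with mean $H$. Their finite-sample bounds, and those in [3], involve larger spectral sums or additional eigenvalue conditions. El Hanchi, Erdogdu and Maddison [4] proved the bound $150H/(n\delta)$, in our normalization, with probability $1-\delta$. It requires $n$ to exceed a threshold that grows with the dimension and the inverse squared eigen-gap. Dinh, Le and Ho [5] obtained $H/n$ as an asymptotic equivalent for bounded $r$, a fixed gap, and a diverging effective rank of order $o(n)$. These works also treat non-Gaussian data, which we do not. Lower bounds up to constants appear in [6]. Sharp constants are known for the randomized singular-value decomposition [7], [8], but that method projects onto all $n$ sketches, whereas the server must return only $r$ directions.

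This leaves two questions. Does $H/n$ bound the error at a sample size that depends on $r$ alone? If so, what is the best constant?

We address both without a perturbation expansion of the eigenvectors. We first show that the bias of the leading sample eigenvalues increases to $H$. This step adapts an idea of O'Donnell and Wright [9] for random words, using the percolation representation of Wishart spectra in [10]. We then convert the bias into the error by studying how one more sketch moves the spectrum. The contributions are as follows.

- *Error Bounds for Complex Sketches:* The expected excess error is at most $(H+r\sum_{j>r}\lambda_j)/(n-r)\le2H/(n-r)$ for $n>r$, and at most $(1+9\sqrt{r/n})H/n$ for $n\ge2r$ (Theorem 1).
- *Error Bounds for Real Sketches:* The same bounds hold with $n$ halved (Theorem 2). This removes both assumptions of [1, Theorem 1] and, for large $n/r$, divides its bound by about twice the effective rank.
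- *Tightness:* For complex sketches, the first bound is asymptotically attained at every ratio $r/n\in(0,1)$, even by the best detector. For real sketches, the leading constant $1$ is impossible (Theorem 3).

Section II gives the model, and Section III two properties of the detector. Section IV contains the error analysis. Section V evaluates the bounds numerically, and Section VI concludes.

## II. Models and Metrics

### A. Sketching and Detection

Let $\mathbf X$ be an unfolding matrix with $I$ rows, singular values $\sigma_1\ge\dots\ge\sigma_I\ge0$ and left singular vectors $\mathbf U_{\mathbf X}$. After $t$ slots with sketches of width $M$, the server holds $n=tM$ columns, each of which we call a sketch. The observation analysed in [1] is

$$\mathbf\Phi=\mathbf U_{\mathbf X}\mathbf\Lambda^{1/2}\mathbf W,\qquad \mathbf\Lambda=\mathsf{diag}(\lambda_1,\dots,\lambda_I),\qquad \lambda_k=\sigma_k^2+\nu, \tag{1}$$

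where $\nu\ge0$ is the channel-noise variance and $\mathbf W$ is $I\times n$.

For *real sketches*, as in [1], $\mathbf X$ is real and $\mathbf W$ has i.i.d. $\mathcal N(0,1)$ entries. For *complex sketches*, $\mathbf W$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The latter case arises, for real or complex $\mathbf X$, when devices use complex Gaussian mappings over both the in-phase and quadrature channels.

Fix $1\le r<I$ with $\lambda_r>0$, and let $n\ge r$. Let $\mathbf S=\mathbf\Phi\mathbf\Phi^*$ have eigenvalues $\ell=(\ell_1\ge\ell_2\ge\cdots)$ and eigenvectors $\{\tilde{\mathbf u}_k\}$. The detector of [1] returns $\tilde{\mathbf U}=[\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_r]$.

**Remark 1** (Unequal Noise Levels). Model (1) is exact when all sketches have the same noise variance. Under fading, the covariances $\mathbf X\mathbf X^*+\nu_t\mathbf I$ are generally not proportional, so rescaling the sketches does not produce (1). The server can enforce (1) by keeping the slots with $\nu_t\le\nu$, as in the threshold rule of [1], and adding independent Gaussian noise of variance $\nu-\nu_t$ to them. Then $n$ counts the retained sketches.

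### B. Error Metric

The DTD error is $d(\tilde{\mathbf U},\mathbf X)=\|(\mathbf I-\tilde{\mathbf U}\tilde{\mathbf U}^*)\mathbf X\|_F^2$. With $\mathbf C=\mathbf U_{\mathbf X}\mathbf\Lambda\mathbf U_{\mathbf X}^*$, the expected excess error is

$$\mathcal E_n=\mathsf E[d(\tilde{\mathbf U},\mathbf X)]-\sum_{j>r}\sigma_j^2=\sum_{i\le r}\lambda_i-\mathsf E\,\mathsf{Tr}(\tilde{\mathbf U}^*\mathbf C\tilde{\mathbf U}). \tag{2}$$

It does not depend on $\mathbf U_{\mathbf X}$. A superscript $\mathbb R$ or $\mathbb C$ indicates the type of sketch. Define

$$H=\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{\sigma_i^2-\sigma_j^2},\qquad \tau=\sum_{j>r}\lambda_j, \tag{3}$$

with $H=\infty$ if $\sigma_r=\sigma_{r+1}$. In this notation, [1, Theorem 1] reads

$$\mathcal E_n^{\mathbb R}\le\frac4n\sum_{i\le r<j}\frac{\lambda_j^2+\lambda_j\mathsf{Tr}(\mathbf\Lambda)}{\sigma_i^2-\sigma_j^2}. \tag{4}$$

It assumes that $\sigma_1=\dots=\sigma_r$ and that certain random ratios $\delta_{ij}$, formed from the sample eigenvalues, are at most $2$.

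## III. Properties of the Sub-space Detector

### A. Comparison of Real and Complex Sketches

The first lemma is an auxiliary consequence of the eigenvector flow of Bourgade and Yau [11]. We claim no novelty for it and include a proof for completeness.

**Lemma 1.** Let $\lambda_I>0$, with real or complex sketches.

(a) The quantities $q_k=\mathsf E[\tilde{\mathbf u}_k^*\mathbf C\tilde{\mathbf u}_k\mid\ell]$, $k\le\min\{n,I\}$, are non-increasing in $k$.

(b) Let $\mathbf U_{\mathbf X}$ be uniform on the orthogonal or unitary group, respectively. Then every detector that returns an $r$-dimensional real or complex sub-space has expected excess error at least $\mathcal E_n$, even if it knows $\mathbf\Lambda$.

*Proof:* See Appendix A. ∎

**Proposition 1.** If $n\ge2r$, then $\mathcal E_n^{\mathbb R}\le\mathcal E_{\lfloor n/2\rfloor}^{\mathbb C}$.

*Proof:* From the real columns $\{\boldsymbol\phi_k\}$, form the $\lfloor n/2\rfloor$ vectors $(\boldsymbol\phi_{2k-1}+\mathrm i\boldsymbol\phi_{2k})/\sqrt2$. They are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf C)$. Applying PCA to them is a detector with error $\mathcal E^{\mathbb C}_{\lfloor n/2\rfloor}$ for every $\mathbf U_{\mathbf X}$. Lemma 1(b) gives the claim when $\lambda_I>0$. Both errors are continuous in $\mathbf\Lambda$, because $\ell_r>\ell_{r+1}$ almost surely, so the case $\lambda_I=0$ follows. ∎

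### B. Bias of the Principal Eigenvalues

For complex sketches, define the bias

$$e_n=\mathsf E\sum_{i\le r}\ell_i-n\sum_{i\le r}\lambda_i .$$

Its limit as $n\to\infty$ is given by the classical expansion of Lawley [12]. The next lemma shows that this limit is an upper bound for every $n$.

**Lemma 2.** For $n\ge r$, we have $r\tau\le e_n\le e_{n+1}\le H$.

*Proof:* See Appendix B. ∎

## IV. DTD Error Analysis

### A. Error Bounds for Complex Sketches

In Lemmas 3–5 we take complex sketches with $n>r$, $\mathbf U_{\mathbf X}=\mathbf I$, $\lambda_I>0$ and $I\ge n+2$. The last two conditions are removed in the proof of Theorem 1. Almost surely, $\ell_1>\dots>\ell_n>\ell_{n+1}=0$. Let $q_{n+1}=\mathsf{Tr}(\mathbf\Lambda)-\sum_{k\le n}q_k$, which accounts for the whole null space of $\mathbf S$.

From now on, $a$ ranges over $1,\dots,r$ and $b$ over $r+1,\dots,n+1$. Put

$$y_{ab}=\frac{\ell_b}{\ell_a-\ell_b},\qquad \psi_a=\sum_b y_{ab},\qquad \varphi_b=\sum_a(1+y_{ab}).$$

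Since $y_{a,n+1}=0$, Lemma 1(a) and (2) give

$$y_{ab}q_b\le y_{ab}q_a,\qquad \mathsf E\sum_bq_b=\tau+\mathcal E_n^{\mathbb C}. \tag{5}$$

The error is controlled by the two moments

$$V=\mathsf E\sum_bq_b\varphi_b,\qquad K=\mathsf E\sum_bq_b\Big[\varphi_b^2+\sum_a(1+y_{ab})^2\Big],$$

which are finite by the density bound in Appendix D.

**Lemma 3.** The error satisfies

$$\mathcal E_n^{\mathbb C}\le\frac Vn\qquad\text{and}\qquad \mathcal E_n^{\mathbb C}\le\frac{e_n}{n+1}+\frac K{n(n+1)}.$$

*Proof:* See Appendix C. ∎

To estimate $V$ and $K$, we use a form of the Stein–Haff identity [13]. Write $\partial_k=\partial/\partial\ell_k$ and $g=\min_{k\le n}(\ell_k-\ell_{k+1})$.

**Lemma 4.** Let $f_1,\dots,f_{n+1}$ be smooth functions of $\ell_1>\dots>\ell_n>0$ with $|f_k|\le C\ell_1/g$ and $|\partial_lf_k|\le C\ell_1/g^2$ for some constant $C$. Then

$$\mathsf E\sum_kf_k(\ell_k-nq_k)=\mathsf E\Big[\sum_{k\le n}q_k\ell_k\,\partial_kf_k+\sum_{k\ne l}q_k\ell_l\frac{f_k-f_l}{\ell_k-\ell_l}\Big], \tag{6}$$

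where unrestricted indices run over $1,\dots,n+1$.

*Proof:* See Appendix D. ∎

**Lemma 5.** If $n>5r$, then $K\le2\sqrt{5r/n}\,(n-r)V$.

*Proof:* See Appendix E. ∎

Combining these lemmas yields the main result.

**Theorem 1** (Expected Error Bound for Complex Sketches). For every dimension $I$, every spectrum with $\lambda_r>0$, and every $n>r$,

$$\boxed{\ \mathcal E_n^{\mathbb C}\le\frac{H+r\tau}{n-r}\le\frac{2H}{n-r}.\ } \tag{7}$$

If $n\ge2r$, then also

$$\boxed{\ \mathcal E_n^{\mathbb C}\le\Big(1+9\sqrt{\frac rn}\Big)\frac Hn.\ } \tag{8}$$

Both statements remain true with $H$ replaced by $e_n$.

*Proof:* See Appendix F. ∎

**Remark 2** (Vanishing Eigen-gap). Increasing $\lambda_1,\dots,\lambda_r$ by $s>0$ can only increase the eigenvalues of $\mathbf W^*\mathbf\Lambda\mathbf W$. Lemma 2, applied to the shifted spectrum, gives

$$e_n\le\inf_{s>0}\Big\{nrs+\sum_{i\le r<j}\frac{(\lambda_i+s)\lambda_j}{\lambda_i+s-\lambda_j}\Big\}\le r\tau+2r\Big(n\sum_{j>r}\lambda_j^2\Big)^{1/2}.$$

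Hence Theorem 1 gives a finite bound even when $\sigma_r=\sigma_{r+1}$.

### B. Error Bounds for Real Sketches

Proposition 1 and Theorem 1 immediately give the following result for the model and detector of [1].

**Theorem 2** (Expected Error Bound for Real Sketches). Let $\lambda_r>0$ and $n'=\lfloor n/2\rfloor>r$. Then

$$\mathsf E[d(\tilde{\mathbf U},\mathbf X)]\le\frac1{n'-r}\sum_{i\le r<j}\frac{\lambda_j(2\lambda_i-\lambda_j)}{\sigma_i^2-\sigma_j^2}+\sum_{j>r}\sigma_j^2. \tag{9}$$

If $n'\ge2r$, then also $\mathcal E_n^{\mathbb R}\le(1+9\sqrt{r/n'})\,H/n'$.

**Remark 3** (Comparison with Earlier Bounds). Let $r_{\rm eff}=\mathsf{Tr}(\mathbf\Lambda)/\lambda_1$, which is at least $r$ in the setting of [1]. The right side of (4) is at least $4r_{\rm eff}H/n$. Theorem 2 gives $4H/(n-2r-1)$ for all $n\ge2r+2$, and $(2+o(1))H/n$ as $n/r\to\infty$, uniformly over all spectra. By Markov's inequality, the excess error is at most $8H/(n\delta)$ with probability at least $1-\delta$ once $n\ge4r+2$. For Gaussian data, this removes the dependence on the gap and dimension from the sample-size condition of [4].

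### C. Tightness of the Bounds

By Lemma 1(b), a lower bound on $\mathcal E_n$ applies to every detector under the least favourable orthogonal or unitary $\mathbf U_{\mathbf X}$.

**Theorem 3** (Tightness).

(a) Let $n\to\infty$ and $r/n\to\gamma\in(0,1)$. For real or complex sketches, there are positive spectra with $I=r+1$ and $\lambda_1=\dots=\lambda_r$ such that

$$\frac{(n-r)\mathcal E_n}{H+r\tau}\to1,\qquad \frac{(n-r)\mathcal E_n}{H}\to1+\sqrt\gamma,\qquad \frac{n\mathcal E_n}H\to\frac1{1-\sqrt\gamma}.$$

(b) For $I=2$, $r=1$ and $\lambda_{1,2}=1\pm2/\sqrt n$, we have $\lim_{n\to\infty}n\mathcal E_n^{\mathbb R}/H>1.24$.

*Proof:* See Appendix G. ∎

Thus the first bound in (7) is asymptotically attained at every $\gamma$. Letting $\gamma\to1$ shows that the constant $2$ in (7) is optimal. Letting $\gamma\to0$ shows that neither the leading constant nor the order $\sqrt{r/n}$ in (8) can be improved. Part (b) shows that (8) is false for real sketches.

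## V. Numerical Results

We evaluate the closed-form bounds for the spectrum used to validate the theory in [1]. It has $r=12$ unit singular values followed by $1/2,1/3,\dots,1/88$. With $\nu=0$, this gives $H\approx8.864$ and $r\tau\approx7.604$. The table lists the bounds on the excess error, using the smaller of the two bounds in each theorem.

| $n$ | 50 | 100 | 400 | $10^4$ |
|---|---|---|---|---|
| Bound (4) from [1] | 9.06 | 4.53 | 1.13 | 0.0453 |
| Theorem 2 (real) | 1.27 | 0.433 | 0.0876 | 0.00255 |
| Theorem 1 (complex) | 0.433 | 0.187 | 0.0424 | 0.00116 |
| First-order value $H/n$ | 0.177 | 0.0886 | 0.0222 | 0.000886 |

## VI. Conclusion

We have shown that the first-order formula $H/n$ controls the DTD error for every spectrum, at a number of sketches that depends only on the rank. For complex sketches, (7) and the leading term of (8) are sharp. For real sketches we have not found the optimal constant: as $n/r\to\infty$ it lies between $1.24$ and $2$, and the range $n\le2r+1$ is not covered. The coefficient $9$ in (8) is not optimized. Theorem 3(a) suggests that $H/(n-\sqrt{nr})$ may be a valid bound for complex sketches, which we leave open.

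## Appendix

### A. Proof of Lemma 1

Let $\mathbf L$ and $\mathbf A$ be real diagonal matrices with non-increasing entries. Let $\mathbf O$ have density proportional to $\exp\mathsf{Tr}(\mathbf L\mathbf O\mathbf A\mathbf O^*)$ with respect to Haar measure on the orthogonal or unitary group. We claim that $\mathsf E[\mathbf O\mathbf\Lambda\mathbf O^*]$ is diagonal with non-increasing entries.

It is diagonal because the law of $\mathbf O$ is invariant under sign changes of rows. By continuity, it suffices to prove the ordering for $\mathbf L$ with distinct entries and almost every $\mathbf A$.

Let $\mathbf B_s$ be a symmetric or Hermitian Brownian motion, scaled so that $\mathbf B_1$ has density proportional to $\exp(-\|\mathbf B_1\|_F^2/2)$. Write $\mathbf L+\mathbf B_s=\mathbf O(s)\,\mathsf{diag}(\mu(s))\,\mathbf O(s)^*$ with decreasing eigenvalues. Given $\mathsf{diag}(\mu(1))=\mathbf A$, the matrix $\mathbf O(1)$ has the law above, up to column phases.

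We use [11, Theorems 2.3 and 3.1] with one particle. They state that the eigenvalue paths never collide, and that $T_{kl}(s)=\mathsf E[|O_{kl}(s)|^2\mid\mu(\cdot)]$ solves

$$\dot{\mathbf T}=\mathbf T\mathbf G(s),\qquad \mathbf T(0)=\mathbf I.$$

Here $\mathbf G$ has zero row sums, and $G_{kl}$ is a fixed positive multiple of $(\mu_k-\mu_l)^{-2}$ for $k\ne l$. Hence $\mathbf T(1)$ is a limit of products of matrices $\mathbf I+\varepsilon\mathbf G(s)$ with $\varepsilon\to0$.

Let $\mathbf h$ be the indicator vector of $\{1,\dots,p\}$. Then $(\mathbf G\mathbf h)_k$ equals $-\sum_{l>p}G_{kl}$ for $k\le p$, and $\sum_{l\le p}G_{kl}$ for $k>p$. It is non-increasing on each of these two ranges. For small $\varepsilon$, uniformly in $s\in[0,1]$, the vector $(\mathbf I+\varepsilon\mathbf G)\mathbf h$ also keeps its downward jump at $p$. Every non-increasing vector is a constant plus a non-negative combination of such indicators, so $\mathbf T(1)$ preserves non-increasing vectors. Applying it to $(\lambda_k)$ and averaging over the paths given $\mu(1)$ proves the claim.

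Now write $\mathbf S=\mathbf Q\mathbf L\mathbf Q^*$, choosing a uniformly random basis of the null space. Take $\mathbf A=-\mathbf\Lambda^{-1}/2$ for real sketches and $\mathbf A=-\mathbf\Lambda^{-1}$ for complex ones. The density of $\mathbf\Phi$ is proportional to $\exp\mathsf{Tr}(\mathbf L\mathbf O\mathbf A\mathbf O^*)$ with $\mathbf O=\mathbf Q^*\mathbf U_{\mathbf X}$. For fixed $\mathbf U_{\mathbf X}$, the conditional law of $\mathbf O$ given $\ell$ is therefore the one in the claim. This proves (a).

For uniform $\mathbf U_{\mathbf X}$, the conditional law of $\mathbf O$ given $(\mathbf\Phi,\mathbf Q)$ is the same. Thus $\mathbf Q^*\mathsf E[\mathbf C\mid\mathbf\Phi]\mathbf Q$ is diagonal and non-increasing. By Ky Fan's principle, $\tilde{\mathbf U}\tilde{\mathbf U}^*$ maximizes $\mathsf{Tr}(\mathsf E[\mathbf C\mid\mathbf\Phi]\mathbf P)$ over all real or complex orthogonal projectors $\mathbf P$ of rank $r$. This proves (b).

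### B. Proof of Lemma 2

By continuity, assume $\lambda_I>0$. For $n=r$, the top $r$ eigenvalues sum to $\mathsf{Tr}(\mathbf S)$, so $e_r=r\tau$.

Give the cells of an $I\times n$ array independent exponential weights, with mean $\lambda_k$ in row $k$. Order the cells coordinatewise. By [10, Theorem 3.1 and Lemma 4.1], the spectrum of $\mathbf S$ has the law of the Robinson–Schensted–Knuth shape of this array. By Greene's theorem (see [10, Section 4]), $\sum_{i\le r}\ell_i$ therefore has the law of the largest weight of a union of $r$ chains.

Prepend a column numbered $0$, and add the cells $(1,0),\dots,(r,0)$ to an optimal union. An antichain containing $(k,0)$ has its other cells in distinct rows of index less than $k$. Hence the enlarged set has no antichain of size $r+1$, and by Dilworth's theorem it is again a union of $r$ chains. The added weight has mean $\sum_{i\le r}\lambda_i$, which gives $e_{n+1}\ge e_n$.

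It remains to show that $e_n\to H$ when $\lambda_r>\lambda_{r+1}$. Take $\mathbf U_{\mathbf X}=\mathbf I$ and $\mathbf\Delta=\mathbf S/n-\mathbf\Lambda$. The sum of the $r$ largest eigenvalues is analytic near $\mathbf\Lambda$ and globally Lipschitz. Consequently, for all $\mathbf\Delta$,

$$\frac1n\sum_{i\le r}\ell_i=\sum_{i\le r}(\lambda_i+\Delta_{ii})+\sum_{i\le r<j}\frac{|\Delta_{ij}|^2}{\lambda_i-\lambda_j}+O(\|\mathbf\Delta\|_F^3),$$

with a constant depending only on $\mathbf\Lambda$. We have $\mathsf E\mathbf\Delta=\mathbf 0$, $\mathsf E|\Delta_{ij}|^2=\lambda_i\lambda_j/n$ and $\mathsf E\|\mathbf\Delta\|_F^3=O(n^{-3/2})$. Hence $e_n\to H$, which completes the proof.

### C. Proof of Lemma 3

*Step 1: Adding one sketch.* Let $\boldsymbol\phi$ be an independent additional sketch and $\mathbf S^+=\mathbf S+\boldsymbol\phi\boldsymbol\phi^*$. Almost surely, the non-zero eigenvalues $\{m_k\}$ of $\mathbf S^+$ satisfy

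$$m_1>\ell_1>m_2>\dots>\ell_n>m_{n+1}>\ell_{n+1}=0.$$

Let $\pi_k$ and $\pi_k^+$ be the squared norms of the projections of $\boldsymbol\phi$ onto the eigenspace of $\mathbf S$ for $\ell_k$ and that of $\mathbf S^+$ for $m_k$. Define

$$D=\sum_b(\pi_b-m_b+\ell_b),\qquad D^+=\sum_b(m_b-\ell_b-\pi_b^+).$$

Independence gives $\mathsf E[\pi_b\mid\ell]=q_b$, and exchangeability of the sketches gives $\mathsf E\pi_b^+=\mathsf Em_b/(n+1)$. Also $\mathsf E\sum_b\ell_b=n\tau-e_n$ and $\mathsf E\sum_bm_b=(n+1)\tau-e_{n+1}$. By (5) and Lemma 2,

$$\mathsf ED=\mathcal E_n^{\mathbb C}+(e_{n+1}-e_n)\ge\mathcal E_n^{\mathbb C},\qquad \mathsf ED^+=\frac{e_n-n(e_{n+1}-e_n)}{n+1}\le\frac{e_n}{n+1}. \tag{10}$$

*Step 2: Comparing $D$ and $D^+$.* Introduce the partial fractions

$$w(z)=1-\prod_a\frac{z-\ell_a}{z-m_a}=\sum_a\frac{\alpha_a}{m_a-z},$$

$$R(z)=\prod_b\frac{z-\ell_b}{z-m_b}=1+\sum_b\frac{\beta_b^+}{z-m_b},\qquad \frac1{R(z)}=1-\sum_b\frac{\beta_b}{z-\ell_b}.$$

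Interlacing gives $\alpha_a>0$. Expansion at infinity gives $\sum_b\beta_b=\sum_b\beta_b^+=\sum_b(m_b-\ell_b)$. By the matrix determinant lemma,

$$(1-w(z))R(z)=1+\sum_k\frac{\pi_k^+}{z-m_k},\qquad \frac1{(1-w(z))R(z)}=1-\sum_k\frac{\pi_k}{z-\ell_k}.$$

Comparing residues yields $\pi_b^+=\beta_b^+(1-w(m_b))$ and $\beta_b=\pi_b(1-w(\ell_b))$. Therefore

$$D=\sum_b\pi_bw(\ell_b). \tag{11}$$

Since $R-1\ge1-1/R$ for $R>0$, we also obtain

$$\begin{aligned}D^+&=\sum_b\beta_b^+w(m_b)=\sum_a\alpha_a\big(R(m_a)-1\big)\\&\ge\sum_a\alpha_a\Big(1-\frac1{R(m_a)}\Big)=\sum_b\beta_bw(\ell_b)=D-\sum_b\pi_bw(\ell_b)^2.\end{aligned} \tag{12}$$

*Step 3: Moments of $w(\ell_b)$.* The Gram matrix of the $n+1$ sketches is unitarily invariant and has eigenvalues $m$. Its leading $n\times n$ block has eigenvalues $\ell_1,\dots,\ell_n$. By [14, Proposition 4.2], their conditional density given $m$ is proportional to $\prod_{k<l\le n}(\ell_k-\ell_l)$ on the interlacing set.

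Fix $b$ and condition on $\mathcal F=(m,\ell_{r+1},\dots,\ell_n)$. As a function of $\ell_1,\dots,\ell_r$, the weight $\pi_b=\beta_b/(1-w(\ell_b))$ is proportional to $\prod_a(\ell_a-\ell_b)^{-1}$. Hence the conditional law weighted by $\pi_b$ has density proportional to $hp_0$, where

$$p_0\propto\prod_{a<a'}(\ell_a-\ell_{a'})\prod_a\ell_a^{\,n-r-1},\qquad h=\mathbf 1\{\ell_r>m_{r+1}\}\prod_a\prod_{b'\ne b}\Big(1-\frac{\ell_{b'}}{\ell_a}\Big),$$

and $p_0$ is a probability density on the enlarged box $\prod_{a<r}(m_{a+1},m_a)\times(0,m_r)$.

The mixed second derivatives of $\log p_0$ are positive. Under such a density, coordinatewise non-decreasing functions are non-negatively correlated [15, Theorem 4.2]. The function $h$ is non-decreasing. On the box, only the factor $\ell_r-\ell_b$ of $\prod_a(\ell_a-\ell_b)$ can be negative, so

$$\min\{w(\ell_b),1\}=1-\prod_a\frac{(\ell_a-\ell_b)_+}{m_a-\ell_b}$$

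is non-negative and non-increasing. It equals $w(\ell_b)$ wherever $h>0$. It follows that

$$\mathsf E[\pi_bw(\ell_b)^p\mid\mathcal F]\le\mathsf E[\pi_b\mid\mathcal F]\ \mathsf E_{p_0}[w(\ell_b)^p],\qquad p=1,2. \tag{13}$$

Change variables to $\xi_a=\alpha_a/m_a$. Evaluating $w$ at $0$ gives $\prod_a(\ell_a/m_a)=1-\sum_a\xi_a$. Conversely, if all $\xi_a>0$ and $\sum_a\xi_a<1$, then $1-w$ has one zero in each interval of the box. So the box maps bijectively onto this simplex. The vector $\xi$ is an invertible affine function of the coefficients of $\prod_a(z-\ell_a)$, so the Jacobian is a constant multiple of $\prod_{a<a'}(\ell_a-\ell_{a'})$.

Under $p_0$, the vector $\xi$ therefore has the Dirichlet density proportional to $(1-\sum_a\xi_a)^{n-r-1}$. Its moments are $\mathsf E\xi_a=1/n$ and $\mathsf E\xi_a\xi_{a'}=(1+\mathbf 1\{a=a'\})/(n(n+1))$. Since $w(\ell_b)=\sum_a\xi_az_a$ with $z_a=m_a/(m_a-\ell_b)$,

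$$\mathsf E_{p_0}w(\ell_b)=\frac{\sum_az_a}n,\qquad \mathsf E_{p_0}w(\ell_b)^2=\frac{(\sum_az_a)^2+\sum_az_a^2}{n(n+1)}.$$

Each $z_a$ is determined by $\mathcal F$, and the actual eigenvalues satisfy $z_a\le1+y_{ab}$. Taking expectations in (13), using $\mathsf E[\pi_b\mid\ell]=q_b$, and summing over $b$ gives

$$\mathsf E\sum_b\pi_bw(\ell_b)\le\frac Vn,\qquad \mathsf E\sum_b\pi_bw(\ell_b)^2\le\frac K{n(n+1)}.$$

Together with (10)–(12), this completes the proof.

### D. Proof of Lemma 4

Let $\mathbf P_k$ be the spectral projector of $\mathbf S$ for $\ell_k$, so that $\mathsf E[\mathsf{Tr}(\mathbf\Lambda\mathbf P_k)\mid\ell]=q_k$. Put $\mathbf F=\sum_kf_k\mathbf P_k$. Let $\boldsymbol\phi_p$ be column $p$ of $\mathbf\Phi$, let $\mathbf e_i$ be the $i$-th coordinate vector, and let $\nabla_{ip}$ be the Wirtinger derivative in $\Phi_{ip}$. Gaussian integration by parts gives

$$\mathsf E\,\mathsf{Tr}(\mathbf S\mathbf F)=n\,\mathsf E\,\mathsf{Tr}(\mathbf\Lambda\mathbf F)+\sum_{i,p}\lambda_i\,\mathsf E\big[\mathbf e_i^*(\nabla_{ip}\mathbf F)\boldsymbol\phi_p\big].$$

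Since $\nabla_{ip}\mathbf S=\mathbf e_i\boldsymbol\phi_p^*$, differentiating the eigenvalues and projectors yields

$$\nabla_{ip}\mathbf F=\sum_k\sum_{l\le n}(\partial_lf_k)(\boldsymbol\phi_p^*\mathbf P_l\mathbf e_i)\mathbf P_k+\sum_{k\ne l}\frac{f_k-f_l}{\ell_k-\ell_l}\mathbf P_k\mathbf e_i\boldsymbol\phi_p^*\mathbf P_l.$$

On summing over $i$ and $p$, the first part produces the factor $\mathsf{Tr}(\mathbf P_l\mathbf\Lambda\mathbf P_k\mathbf S)=\mathbf 1\{k=l\}\,\ell_k\mathsf{Tr}(\mathbf\Lambda\mathbf P_k)$. The second produces $\ell_l\mathsf{Tr}(\mathbf\Lambda\mathbf P_k)$. Conditioning on $\ell$ gives (6).

It remains to justify the integration by parts. The function $\mathbf F$ is smooth outside the algebraic set $\{g=0\}$, which has real codimension at least $3$. Almost every coordinate line misses this set. All terms are bounded by $g^{-2}$ times a polynomial in $\|\mathbf\Phi\|_F$. Comparison with a Gaussian matrix of constant variance $\lambda_1$ shows that the density of $\ell$ is at most a constant times

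$$\prod_{k<l\le n}(\ell_k-\ell_l)^2\prod_{k\le n}\ell_k^{I-n}e^{-\ell_k/\lambda_1}.$$

Because $I-n\ge2$, all terms are integrable, and we may integrate by parts along almost every line.

### E. Proof of Lemma 5

*Step 1: A family of test functions.* Let $x_{ab}=\ell_b/\ell_a$. We omit the subscripts $ab$ when they are clear. For $c\in[0,1)$, define

$$v=\frac1{1-cx},\quad \tilde y=v-1,\quad \theta=(1-c)v,\quad \tilde\psi_a=\sum_b\tilde y,\quad \tilde\varphi_b=\sum_av.$$

Then $0<\theta\le1$, $0\le\tilde y\le y$, and

$$y-\tilde y=\theta y,\qquad 1+y-cv=\theta(1+y),\qquad cy-\tilde y=cx\theta y. \tag{14}$$

In (6), take

$$f_a=\sum_b\theta y=\psi_a-\tilde\psi_a,\qquad f_b=-\sum_a\theta(1+y)=c\tilde\varphi_b-\varphi_b.$$

Since $\ell_ay=\ell_b(1+y)$, we have $\sum_kf_k\ell_k=0$. By (5), the left integrand of (6) is

$$n\sum_{a,b}\theta\big[(1+y)q_b-yq_a\big]\le n\sum_{a,b}\theta q_b. \tag{15}$$

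To compute the right integrand with $c$ held fixed, use

$$\ell_{a'}\frac{\tilde y_{ab}-\tilde y_{a'b}}{\ell_a-\ell_{a'}}=-\tilde y_{ab}v_{a'b},\qquad \ell_{b'}\frac{v_{ab}-v_{ab'}}{\ell_b-\ell_{b'}}=v_{ab}\tilde y_{ab'},$$

and the same formulas at $c=1$. The derivative terms of (6) supply the cases $a'=a$ and $b'=b$. The principal pairs, the non-principal pairs and the mixed pairs then contribute, respectively,

$$-\sum_{a,b}q_a(y\varphi_b-\tilde y\tilde\varphi_b),\qquad -\sum_{a,b}q_b\big[(1+y)\psi_a-cv\tilde\psi_a\big],\qquad \sum_{a,b}(f_a-f_b)\big[yq_a+(1+y)q_b\big].$$

By (14), their sum is

$$T_c=\sum_aq_a\psi_af_a-\sum_{a,b}\tilde\psi_a\theta(1+y)q_b+\sum_bq_b\varphi_b(\varphi_b-c\tilde\varphi_b)-\sum_{a,b}cx\theta y\,\tilde\varphi_bq_a. \tag{16}$$

Write $K_1=\mathsf E\sum_bq_b\varphi_b^2$ and note that $K_1\ge K/2$. For $c=0$, identity (6) becomes

$$\mathsf E\sum_aq_a\psi_a(n+\psi_a)=nV-K_1\le nV-K/2. \tag{17}$$

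*Step 2: An adaptive choice of $c$.* Put $\rho=\sqrt{5r/n}<1$ and $\kappa=\rho n$. The function

$$N(s)=(1-s)\Big(n+\sum_b\frac{sx_{rb}}{1-sx_{rb}}\Big)=r(1-s)+\sum_{b=r+1}^n\frac{1-s}{1-sx_{rb}}$$

has negative derivative on $[0,1]$, with $N(0)=n$ and $N(1)=0$. Define the smooth function $c=c(\ell)$ by $N(c)=\kappa$. Then

$$(1-c)(n+\tilde\psi_a)\le\kappa,\qquad v_{ab}\le\frac{n+\psi_a}\kappa. \tag{18}$$

The first inequality holds because $\tilde\psi_a\le\tilde\psi_r$. For the second, take $s=c\ell_r/\ell_a\le c$. Since $cx_{ab}=sx_{rb}\le s$,

$$\kappa\le N(s)=(1-s)(n+\tilde\psi_a)\le(1-cx_{ab})(n+\psi_a).$$

Implicit differentiation gives $0\le\partial c/\partial x_{rb}\le(1-c)/(1-x_{rb})$ for $b\le n$. Moreover, $|\partial f_k/\partial c|\le n\max_{a,b}v^2$, $(1-c)v\le1$, $v\le(1-x)^{-1}\le\ell_r/g$ and $|\partial_lx_{ab}|\le1/\ell_r$. These bounds show that the growth conditions of Lemma 4 hold with $c=c(\ell)$.

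The dependence of $c$ on $\ell$ adds $\sum_{k\le n}q_k\ell_k(\partial f_k/\partial c)\,\partial_kc$ to the right integrand of (6). Each summand is non-negative, because

$$\frac{\partial f_a}{\partial c}\le0,\quad\partial_ac\le0,\qquad \frac{\partial f_b}{\partial c}\ge0,\quad\partial_bc\ge0.$$

Hence (15) gives $\mathsf ET_c\le n\,\mathsf E\sum_{a,b}\theta q_b$. By (5), $\sum_b\theta yq_b\le q_af_a$. Substituting this in (16) yields

$$\mathsf E\sum_aq_af_a^2+K_1\le\mathsf E\Big[\sum_{a,b}(n+\tilde\psi_a)\theta q_b+\sum_bq_b\varphi_b\tilde\varphi_b+\sum_{a,b}\theta y\,\tilde\varphi_bq_a\Big]. \tag{19}$$

*Step 3: Bounding the three terms.* Let $Z=\mathsf E\sum_{a,b}q_ayv$. By (17) and (18), $Z\le(nV-K/2)/\kappa$.

By (18) and $v\le1+y$, the first term on the right of (19) is at most $\kappa V$. Since $(1-c)\tilde\varphi_b=\sum_a\theta\le r$, we have $\theta y\tilde\varphi_b\le ryv$, so the third term is at most $rZ$. For the second term, $1+y=v+\theta y$ and the Cauchy–Schwarz inequality give

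$$\varphi_b\tilde\varphi_b=\tilde\varphi_b^2+\sum_a\theta y\tilde\varphi_b\le r\sum_a(v^2+yv)\le r\sum_a(v+2yv).$$

By (5), that term is at most $rV+2rZ$.

Similarly, $(1+y)^2=(v+\theta y)^2\le v+2yv+(\theta y)^2$, so $K-K_1\le V+2Z+\mathsf E\sum_aq_af_a^2$. Adding this to (19) gives

$$K\le(\kappa+r+1)V+(3r+2)Z\le(\kappa+2r)V+\frac{5r}\kappa\Big(nV-\frac K2\Big).$$

With $\kappa=\rho n$ and $r=\rho^2n/5$, this reads $(1+\rho/2)K\le2\rho n(1+\rho/5)V$. For $0\le\rho\le1$, we have $1+\rho/5\le(1+\rho/2)(1-\rho^2/5)$. Therefore $K\le2\rho(n-r)V$, which completes the proof.

### F. Proof of Theorem 1

By Lemma 2, it suffices to prove the bounds with $e_n$ in place of $H$. Appending zero eigenvalues to $\mathbf\Lambda$ changes none of $\mathcal E_n^{\mathbb C}$, $e_n$ and $\tau$, and all three are continuous in $\mathbf\Lambda$ when $\lambda_r>0$. We may thus assume $I\ge n+2$ and $\lambda_I>0$.

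Lemma 4 with $f_k=\mathbf 1\{k\le r\}$ gives

$$e_n+n\mathcal E_n^{\mathbb C}=\mathsf E\sum_aq_a\psi_a+V.$$

Since $n\mathcal E_n^{\mathbb C}\le V$ by Lemma 3, it follows that $\mathsf E\sum_aq_a\psi_a\le e_n$. Using (5) and then Lemma 3 again,

$$V=r\,\mathsf E\sum_bq_b+\mathsf E\sum_{a,b}y_{ab}q_b\le r(\tau+\mathcal E_n^{\mathbb C})+e_n\le e_n+r\tau+\frac rnV.$$

Hence, as $r\tau\le e_n$,

$$(n-r)V\le n(e_n+r\tau)\le2ne_n. \tag{20}$$

Together with $\mathcal E_n^{\mathbb C}\le V/n$, this proves (7).

If $n>5r$, Lemma 5 and (20) give $K\le4\sqrt{5r/n}\;ne_n$. The second bound in Lemma 3 then proves (8), because $4\sqrt5<9$. If $2r\le n\le5r$, then (7) gives $\mathcal E_n^{\mathbb C}\le4e_n/n$, and $4<1+9\sqrt{r/n}$. This completes the proof.

### G. Proof of Theorem 3

(a) Let $\mathbf U_{\mathbf X}=\mathbf I$ and $\mathbf\Lambda=\mathsf{diag}(1,\dots,1,\lambda)$, using the same $\mathbf W$ for all $\lambda$. Let $\omega(\lambda)$ be the squared modulus of the last coordinate of $\tilde{\mathbf u}_{r+1}$. Then

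$$\mathcal E_n=(1-\lambda)\big(1-\mathsf E\omega(\lambda)\big),\qquad \frac{\mathrm d\log\ell_{r+1}}{\mathrm d\log\lambda}=\omega(\lambda).$$

By [16, Theorem 1.1], for real or complex sketches and every fixed $\lambda\in(1-\sqrt\gamma,1]$, the smallest eigenvalue satisfies $\ell_{r+1}/n\to(1-\sqrt\gamma)^2$ in probability. Thus, for each $\lambda_0\in(1-\sqrt\gamma,1)$,

$$\int_{\lambda_0}^1\omega(\lambda)\frac{\mathrm d\lambda}\lambda=\log\frac{\ell_{r+1}(1)}{\ell_{r+1}(\lambda_0)}\to0\quad\text{in probability}.$$

The integral is bounded, so its mean also tends to $0$. Hence $\mathsf E\omega\to0$ in measure on $(1-\sqrt\gamma,1)$, and we can choose $\lambda=\lambda^{(n)}\to1-\sqrt\gamma$ with $\mathsf E\omega(\lambda^{(n)})\to0$. Along this sequence,

$$\mathcal E_n\to\sqrt\gamma,\qquad \frac Hn=\frac{r\lambda}{n(1-\lambda)}\to\sqrt\gamma(1-\sqrt\gamma),\qquad \frac{r\tau}n\to\gamma(1-\sqrt\gamma).$$

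The three limits follow.

(b) Let $\mathbf z_n=n^{-1/2}\big((S_{11}-S_{22})/2,\ S_{12}\big)$. Diagonalizing the $2\times2$ matrix $\mathbf S$ gives

$$\mathcal E_n^{\mathbb R}=\frac2{\sqrt n}\Big(1-\mathsf E\frac{z_{n,1}}{\|\mathbf z_n\|}\Big),\qquad H=\frac{\sqrt n}4\Big(1-\frac4n\Big).$$

By the central limit theorem, $\mathbf z_n$ converges in law to $\mathbf z\sim\mathcal N((\mu,0),\mathbf I_2)$ with $\mu=2$. The quantity $\mathsf E[z_1/\|\mathbf z\|]$ is the derivative in $\mu$ of the Rice mean $\mathsf E\|\mathbf z\|=\sqrt{\pi/2}\;{}_1F_1(-\tfrac12;1;-\mu^2/2)$. At $\mu=2$, it equals $\sqrt{\pi/2}\;{}_1F_1(\tfrac12;2;-2)=0.8443\ldots$. Therefore $n\mathcal E_n^{\mathbb R}/H\to8(1-0.8443\ldots)>1.24$, which completes the proof.
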